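# On the sparsity of the fast Johnson–Lindenstrauss transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast Johnson–Lindenstrauss transform applies random signs, the Walsh transform of $\mathbf R^n$, and a sparse random $k\times n$ matrix $M$. Matoušek proved that for $N\ge n$ vectors and the optimal dimension $k=O(\varepsilon^{-2}\log N)$, it is enough to give $M$ about $\log^2N$ random $\pm1$ entries per row. Fandina, Høgsgaard and Larsen later found the best density obtainable by a union bound over the vectors, for Gaussian entries.

We show that, for large $N$, Matoušek's matrix can be polynomially sparser than either bound. For $k\le n$ and success probability $0.8$, an average of $O(\log N\log^3n)$ nonzero entries per row suffices for every $\varepsilon$. If $\varepsilon\le\ln^{-4}n$, then $O(\varepsilon\sqrt{\log N}\log^2n+\log^4n)$ entries suffice.

For $\ln^5n\le\ln N\le n^{0.9}$, and among densities giving at least one nonzero entry per row on average, both bounds are optimal for this transform up to powers of $\log n$. The first is optimal when $\varepsilon$ exceeds a constant multiple of $1/\ln n$, and the second throughout its range.

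## 1 Introduction

Call a linear map $T\colon\mathbf R^n\to\mathbf R^k$ *good* for a set $X$ if

$$(1-\varepsilon)\|x\|\le\|Tx\|\le(1+\varepsilon)\|x\|\qquad\text{for all }x\in X.$$

Throughout, $X$ has at most $N$ elements and $p=\ln N$. The Johnson–Lindenstrauss lemma [11] provides a good map with $k=O(\varepsilon^{-2}p)$. Applied to the differences of a point set, such a map preserves all distances. This order of $k$ is optimal unless $\varepsilon$ is extremely small [14]; the full range of parameters is settled in [9].

Ailon and Chazelle [1] proposed a good map that is quick to evaluate:

$$T=k^{-1/2}MHD.$$

Here $n$ is a power of 2, $D$ is diagonal with independent random signs, $H$ is the orthogonal Walsh matrix, and $M$ is a sparse random $k\times n$ matrix. We use Matoušek's version [15]. Its entries $M_{ij}$ are independent, equal to $q^{-1/2}$ and to $-q^{-1/2}$ with probability $q/2$ each, and zero otherwise. We write

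$$B=qn$$

for the expected number of nonzero entries in a row. The expected cost of evaluating $T$ is $O(n\log n+kB)$.

The main result of [15], Theorem 4.1 there, concerns one unit vector $y$ with $\|y\|_\infty\le\alpha$. It says that $k^{-1/2}M$ preserves the length of $y$ with probability $1-\delta$ once $k\ge C\varepsilon^{-2}\log(4/\delta)$ and $q\ge C\alpha^2\log(n/\varepsilon\delta)$. For $N\ge n$, the vectors $y=HDx$ typically have $\alpha^2=O(p/n)$. A union bound then shows that $B=O(p^2)$ is enough.

Fandina, Høgsgaard and Larsen [5], working with Gaussian nonzero entries, lowered this to

$$B=O\Big(\min\Big\{\varepsilon n,\ p+\frac{\varepsilon p^2}{\ln(1/\varepsilon)}\Big\}\Big).\tag{1}$$

They also proved that (1) is necessary if each single vector is to fail with probability at most $1/N$. Tight single-vector bounds for a related sparse model are due to Jagadeesan [8].

Another line of work goes through the restricted isometry property [2, 13]. In particular, Nelson, Price and Wootters [16] studied matrices whose rows are signed sums of a few random Fourier rows. Their result, like the general theory of sparse maps in [4], loses logarithmic factors in $k$. The multistage transforms of [3, 10] have optimal $k$, and their running times contain a term quadratic in $p$.

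**This paper.** We keep both the transform and the optimal dimension, and we go below (1).

**Theorem 1.1** *There is an absolute constant $C_0$ with the following property. Let $N\ge n$, $\varepsilon\in(0,\frac12)$, $q\in(0,1]$, and $C_0\varepsilon^{-2}p\le k\le n$. Suppose that either*

(i) $B\ge C_0\,p\ln^3n$, *or*

(ii) $\varepsilon\le\ln^{-4}n$ *and* $B\ge C_0\big(\varepsilon\sqrt p\,\ln^2n+\ln^4n\big)$.

*Then for every set $X$ of at most $N$ vectors, $T$ is good for $X$ with probability at least $0.8$.*

For fixed $\varepsilon$ and $p\le\sqrt n$, part (i) replaces the $p^2$ of [15] and [5] by $p\ln^3n$. Under (ii), with $k=O(\varepsilon^{-2}p)$, the whole matrix needs only $O(\varepsilon^{-1}p^{3/2}\ln^2n+\varepsilon^{-2}p\ln^4n)$ nonzero entries. If in addition $\varepsilon\le p^{-1/2}$, then $O(\ln^4n)$ entries per row suffice, whatever $N$ is. The gain is for large sets; for $N$ polynomial in $n$ the theorem does not improve on (1).

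The exponents of $p$ and $\varepsilon$ cannot be improved.

**Theorem 1.2** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $\ln^5n\le p\le n^{0.9}$, $\varepsilon\in(0,\frac12)$, $k\ge\varepsilon^{-2}p$, and $B\ge1$. Suppose that for every set $X$ of at most $N$ vectors, $T$ is good for $X$ with probability at least $\frac23$.*

(i) *If $k\le c\,\varepsilon^{-1}p\ln n$, then $B\ge cp/\ln n$.*

(ii) *If $k\le c\,\varepsilon^{-2}p\ln n$, then $B\ge cp^{3/2}/(\varepsilon k)$.*

Take $k=\Theta(\varepsilon^{-2}p)$ with $k\le n$ and $p$ in this range. Up to powers of $\ln n$, the least admissible $B\ge1$ is then $p$ for $\varepsilon\ge C/\ln n$, and $1+\varepsilon\sqrt p$ for $\varepsilon\le\ln^{-4}n$. We do not locate the transition inside the remaining window of $\varepsilon$.

Theorem 1.1 does not contradict the lower bound of [5]. The rare configurations of $M$ that spoil a single vector are shared by many vectors, and a union bound counts them repeatedly. Høgsgaard et al. [7] exploited a similar gap between single vectors and point sets for another sparse transform.

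In Section 2 we introduce a notion of spread for sets. Section 3 extends Matoušek's theorem to such sets, and Section 4 deduces Theorem 1.1. Section 5 proves Theorem 1.2.

Several techniques are borrowed. Covering by Maurey's empirical method is used as by Rudelson and Vershynin [17], and approximation at all scales is in the spirit of Haviv and Regev [6]. The combination of decoupling, chaining and a self-bounding inequality follows Krahmer, Mendelson and Rauhut [12]. To avoid logarithmic losses in $k$, we end the chain at the $N$ given vectors and treat the large and small coordinates of $Mz$ by different inequalities.

We use the following standard estimates; see [19] for the first three. The letters $C,c$ denote positive absolute constants that may change from line to line.

(E1) A sum $\xi$ of independent centered variables, each bounded by $b$, with $\operatorname{Var}\xi\le a^2$, satisfies $\mathrm{Prob}[|\xi|>C(a\sqrt t+bt)]\le2e^{-t}$ for all $t>0$.

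(E2) A sum $\xi=\sum_j\pm a_j$ with independent random signs and $\sum_j a_j^2\le v$ satisfies $\mathrm{Prob}[|\xi|>\sqrt{2vt}]\le2e^{-t}$ and $\mathbf E\,e^{\xi^2/4v}\le\sqrt2$. For $k$ independent such sums and $0<\eta\le v$,

$$\mathrm{Prob}\Big[\Big|\sum_i(\xi_i^2-\mathbf E\xi_i^2)\Big|>\eta k\Big]\le2e^{-c\eta^2k/v^2}.$$

(E3) Let $u\ge\frac1{16}$. If each of at most $e^u$ variables has the tail bound in (E1), then the expected maximum of their absolute values is at most $C(a\sqrt u+bu)$.

(E4) (Talagrand [18]) If $\sigma\in\{\pm1\}^n$ is uniform and $K$ is convex with $\mathrm{Prob}[\sigma\in K]\ge\frac12$, then $\mathrm{Prob}[\operatorname{dist}(\sigma,K)\ge t]\le2e^{-t^2/16}$.

## 2 Well-spread sets

From now on $N\ge3$, so $p>1$. A *cube of radius $r$* is a closed ball of radius $r$ in the $\ell_\infty$ norm.

**Defin 2.1** *Let $\alpha\le\gamma\le\alpha\sqrt p$. A set $Y\subset\mathbf R^n$ of at most $N$ unit vectors is* $(\alpha,\gamma)$-spread *if $\|y\|_\infty\le\alpha$ for all $y\in Y$ and, for every $r>0$, at most $\exp(\gamma^2/r^2)$ cubes of radius $r$ suffice to cover $Y$.*

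The bound $\|y\|_\infty\le\alpha$ alone gives this with $\gamma=\alpha\sqrt p$: use one cube for $r\ge\alpha$ and $N$ cubes otherwise. We will see that the sets $HDX$ have the much smaller value $\gamma=O(\alpha\ln n)$.

For an $(\alpha,\gamma)$-spread set put

$$L=1+\Big\lceil\log_2\frac{\alpha\sqrt p}{\gamma}\Big\rceil,\qquad r_l=\frac{2^l\gamma}{\sqrt p},\qquad p_l=4^{-l}p\qquad(0\le l\le L).$$

Then $2\alpha\le r_L\le4\alpha$, and

$$r_l^2p_l=\gamma^2,\qquad p_l\ge\tfrac1{16},\qquad\sum_l\sqrt{p_l}\le2\sqrt p,\qquad\sum_lr_lp_l\le2\gamma\sqrt p.\tag{2}$$

**Lemma 2.2** *To each $y\in Y$ one can assign vectors $z_0=y,z_1,\dots,z_L=0$ such that:*

(a) *as $y$ ranges over $Y$, the vector $z_l$ takes at most $e^{p_l}$ values;*

(b) *each coordinate $z_{l,j}$ lies between $0$ and $y_j$, and $\|y-z_l\|_\infty\le3r_l$;*

(c) *for $l\ge1$ we have $z_{l,j}=0$ whenever $|y_j|\le r_l$.*

**Proof.** For $l\ge1$ fix a covering by at most $e^{p_l}$ cubes of radius $r_l$. Let $w$ be the center of a cube containing $y$, and set $z_{l,j}=\operatorname{sign}(w_j)(|w_j|-2r_l)_+$. Properties (a)–(c) follow from $\|y-w\|_\infty\le r_l$. Since $r_L\ge\alpha$, property (c) gives $z_L=0$. □

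Write $\Delta_l=z_l-z_{l+1}$ for $0\le l<L$. By (b),

$$\|\Delta_l\|\le1,\qquad\|\Delta_l\|_\infty\le9r_l.\tag{3}$$

By (a), the pair $(z_l,z_{l+1})$ takes at most $e^{2p_l}$ values. Let $Z\supseteq Y$ be the set of all vectors $z_l$, over all $l$ and all $y$. Each element of $Z$ is the sum of a final segment of some sequence $\Delta_0,\dots,\Delta_{L-1}$.

## 3 Sparse matrices on well-spread sets

**Theorem 3.1** *There is an absolute constant $C_1$ with the following property. Let $Y$ be $(\alpha,\gamma)$-spread, $\varepsilon\in(0,\frac12)$, $q\in(0,1]$, and $C_1\varepsilon^{-2}p\le k\le n$. Then $k^{-1/2}M$ is good for $Y$ with probability at least $0.9$ in each of the following cases:*

(i) $q\ge C_1(L\gamma^2+\alpha^2\ln n)$;

(ii) $k\ge C_1\varepsilon^{-1}L^2n\gamma^2$ *and*

$$q\ge C_1\Big(\frac{\ln n}n+\frac{L^2\gamma^2}{\varepsilon^2k}+\frac{\alpha\gamma\sqrt p\,\ln n}{\varepsilon k}\Big).$$

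For $\gamma=\alpha\sqrt p$ we have $L=1$. Part (i) then gives the density $O(\alpha^2\ln(nN))$ that follows from Matoušek's theorem. Part (ii) shows that for sufficiently flat vectors the density need not depend on $N$ at all:

**Corollary 3.2** *Let $Y$ consist of at most $N$ unit vectors with $\|y\|_\infty\le\alpha\le(\varepsilon n)^{-1/2}$. If $C\varepsilon^{-2}p\le k\le n$ and $C(\alpha^2+n^{-1}\ln n)\le q\le1$, then $k^{-1/2}M$ is good for $Y$ with probability at least $0.9$.*

Put $V_i(z)=\sum_jM_{ij}^2z_j^2$. This is the variance of $(Mz)_i$ given the positions of the nonzero entries. We first control the sum of these variances.

**Lemma 3.3** *We have*

$$\mathbf E\max_{z\in Z}\Big|\sum_iV_i(z)-k\|z\|^2\Big|\le C\Big(L\gamma\sqrt{k/q}+\frac{\alpha\gamma\sqrt p}q\Big).$$

**Proof.** The quantity inside the absolute value telescopes into terms

$$\sum_{i,j}(M_{ij}^2-1)(z_{l,j}^2-z_{l+1,j}^2).$$

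We have $|z_{l,j}^2-z_{l+1,j}^2|\le18r_l|y_j|$. The variable $M_{ij}^2-1$ is centered, and both its variance and its absolute value are at most $1/q$. So (E1) applies with $a=18r_l\sqrt{k/q}$ and $b=18r_l\alpha/q$. By (E3), the expected maximum at level $l$ is at most

$$C\big(r_l\sqrt{p_lk/q}+r_lp_l\alpha/q\big).$$

Sum over $l$ and use (2). □

**Proof of Theorem 3.1(i).** We show that all the $V_i(y)$ are bounded. Let $h_0$ agree with $y$ where $z_{1,j}=0$ and vanish elsewhere. For $1\le l<L$, let $h_l$ equal $r_l$ on the support of $z_l$ and vanish elsewhere. Each $h_l$ takes at most $e^{p_l}$ values, and $\|h_l\|_\infty\le6r_l$.

If $l\ge1$ is the last index with $z_{l,j}\ne0$, then $|y_j|\le3r_{l+1}=6r_l$. Together with Lemma 2.2(c), this gives

$$y_j^2\le36\sum_lh_{l,j}^2,\qquad\sum_l\|h_l\|^2\le1+\tfrac43.$$

By (E1), for fixed $h$ and $i$ we have $V_i(h)\le2\|h\|^2+Ct\|h\|_\infty^2/q$ except with probability $2e^{-t}$. Take $t=p_l+10\ln n$, and a union bound over $i$, $l$ and the values of $h_l$. With probability at least $0.99$, all $i$ and $y$ satisfy

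$$V_i(y)\le C+\frac Cq\sum_lr_l^2(p_l+\ln n)\le C+\frac{C(L\gamma^2+\alpha^2\ln n)}q\le C.$$

Condition on positions for which this holds. By (E2) and a union bound over $Y$, with probability at least $0.99$ we have $\big|\|My\|^2-\sum_iV_i(y)\big|\le\varepsilon k/2$ for all $y\in Y$.

Finally, $q\ge L\gamma^2\ge\alpha\gamma$ and $L\le3p$. Hence the bound in Lemma 3.3 is at most $C\sqrt{pk}\le\varepsilon k/100$. By Markov's inequality, with probability at least $0.98$ we have $|\sum_iV_i(y)-k|\le\varepsilon k/2$ for all $y\in Y$. The three events together prove the claim. □

In case (ii) the variances $V_i(y)$ need not be bounded. We show instead that the coordinates of $Mz$ exceed a suitable threshold only by a small total amount.

Let $\Omega_i$ be the event that row $i$ has at most $2B$ nonzero entries, and let $\Omega=\bigcap_i\Omega_i$. By (3), on $\Omega_i$ we have

$$V_i(\Delta_l)\le v_l:=162\,nr_l^2.\tag{4}$$

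By (E1) and (3), there are thresholds $\theta_l=C(\sqrt{\ln n}+r_l\ln n/\sqrt q)$ with $\mathrm{Prob}[|(M\Delta_l)_i|>\theta_l]\le n^{-2}$. Set

$$U=\sum_{l<L}\theta_l\le C\Big(L\sqrt{\ln n}+\frac{\alpha\ln n}{\sqrt q}\Big).\tag{5}$$

For $u\in\mathbf R^k$ write $u=u^\flat+u^\sharp$, where $u^\flat$ is obtained by clipping each coordinate to $[-U,U]$.

**Lemma 3.4** *If $k\le n$, then $\mathbf E\big[\mathbf 1_\Omega\max_{z\in Z}\|(Mz)^\sharp\|^2\big]\le CL^2n\gamma^2$.*

**Proof.** Fix $l$ and a value of $\Delta_l$. Put $\xi_i=(M\Delta_l)_i$ and

$$\eta_i=\mathbf 1_{\Omega_i}\frac{(|\xi_i|-\theta_l)_+^2}{8v_l}.$$

The Cauchy–Schwarz inequality, (4) and (E2) give

$$\mathbf E\,e^{\eta_i}\le1+\mathrm{Prob}[|\xi_i|>\theta_l]^{1/2}\,\mathbf E\big[\mathbf 1_{\Omega_i}e^{\xi_i^2/4v_l}\big]^{1/2}\le1+\frac2n.$$

The rows are independent, so $\mathbf E\exp(\sum_i\eta_i)\le e^2$. By Jensen's inequality, the expected maximum of $\sum_i\eta_i$ over the values of $\Delta_l$ is at most $2p_l+2\le Cp_l$. Therefore

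$$\mathbf E\Big[\mathbf 1_\Omega\max_{\Delta_l}\sum_i\big(|(M\Delta_l)_i|-\theta_l\big)_+^2\Big]\le Cv_lp_l\le Cn\gamma^2.$$

Since $|(Mz)^\sharp_i|\le\sum_l(|(M\Delta_l)_i|-\theta_l)_+$, the lemma follows from Minkowski's inequality. □

**Proof of Theorem 3.1(ii).** Let

$$\Theta=\mathbf E\max_{z\in Z}\big|\|Mz\|^2-k\|z\|^2\big|.$$

This is finite, and $\mathbf E\max_z\|Mz\|^2\le k+\Theta$. By Markov's inequality it suffices to prove $\Theta\le\varepsilon k/10$.

*Decoupling.* Let $M'$ be an independent copy of $M$. Then

$$\mathbf E\max_z\Big|\|Mz\|^2-\sum_iV_i(z)\Big|\le4\,\mathbf E\max_z|\langle Mz,M'z\rangle|.\tag{6}$$

Indeed, the expression on the left is $\sum_i\sum_{j\ne j'}M_{ij}M_{ij'}z_jz_{j'}$. It equals four times the average, over all column sets $A$, of the same sum restricted to $j\in A$ and $j'\notin A$. In a restricted sum we may replace $M_{ij'}$ by $M'_{ij'}$ without changing the joint distribution over $z$. The result is the conditional expectation of $\langle Mz,M'z\rangle$ given the columns of $M$ in $A$ and those of $M'$ outside $A$. Jensen's inequality gives (6).

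Let $\Omega'$ be the analog of $\Omega$ for $M'$. Since $B\ge C_1\ln n$, each of $\Omega,\Omega'$ fails with probability at most $ke^{-B/3}\le n^{-4}$. Always $|\langle Mz,M'z\rangle|\le kn/q\le n^3$. So the complement of $\Omega\cap\Omega'$ contributes at most 1 to the last expectation in (6).

*Chaining.* We have

$$\langle Mz_l,M'z_l\rangle-\langle Mz_{l+1},M'z_{l+1}\rangle=\langle M\Delta_l,M'z_l\rangle+\langle Mz_{l+1},M'\Delta_l\rangle.$$

By the symmetry between $M$ and $M'$, it is enough to bound $|\langle M\Delta_l,u\rangle|$ for $u=M'z_l$ and for $u=M'z_{l+1}$. At level $l$ there are at most $2e^{2p_l}$ such expressions. Condition on $M'$, and put

$$R=\max_{z\in Z}\|M'z\|,\qquad R^\sharp=\max_{z\in Z}\|(M'z)^\sharp\|.$$

The sum $\langle M\Delta_l,u^\flat\rangle=\sum_{i,j}M_{ij}u_i^\flat\Delta_{l,j}$ has variance at most $R^2$, and its terms are bounded by $9Ur_l/\sqrt q$. By (E1) and (E3), its expected maximum in absolute value is at most

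$$C\big(R\sqrt{p_l}+Ur_lp_l/\sqrt q\big).$$

For $\langle M\Delta_l,u^\sharp\rangle$, condition also on the positions in $M$ and assume $\Omega$. By (4), this is a sum with random signs whose squared coefficients add up to at most $v_l(R^\sharp)^2$. By (E2) and (E3), its expected maximum in absolute value is at most

$$C\sqrt{v_lp_l}\,R^\sharp\le C\sqrt n\,\gamma R^\sharp.$$

Sum over $l$ using (2), and integrate over $M'\in\Omega'$ using Lemma 3.4. Noting that $n\gamma^2\ge n\alpha^2\ge1$, we obtain

$$\mathbf E\max_z|\langle Mz,M'z\rangle|\le C\Big(\sqrt{p(k+\Theta)}+U\gamma\sqrt{p/q}+L^2n\gamma^2\Big).\tag{7}$$

*Conclusion.* Since $B\ge\ln n$,

$$L\gamma\sqrt{p\ln n/q}=\sqrt{L^2n\gamma^2}\,\sqrt{p\ln n/B}\le L^2n\gamma^2+p.$$

Combine this with (5), (6), (7) and Lemma 3.3. The term $C\sqrt{p\Theta}$ is at most $\Theta/2+C^2p/2$, so it can be absorbed on the left. This gives

$$\Theta\le C\Big(\sqrt{pk}+L^2n\gamma^2+L\gamma\sqrt{k/q}+\frac{\alpha\gamma\sqrt p\,\ln n}q\Big).$$

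For $C_1$ large, the hypotheses make the right-hand side at most $\varepsilon k/10$. □

## 4 The randomized Walsh transform

**Lemma 4.1** *Let $X$ be a set of at most $N$ unit vectors, where $N\ge n$. With probability at least $0.9$, the set $HDX$ is $(\alpha,\gamma)$-spread with $\alpha=C\sqrt{p/n}$ and $\gamma\le C\alpha\ln n$.*

**Proof.** Let $\sigma$ be the diagonal of $D$, let $\odot$ denote the coordinatewise product, and put $\rho=\sqrt{2\ln(4n)/n}$. For $x\in X$, the set

$$K=\{\sigma'\in\mathbf R^n:\|H(\sigma'\odot x)\|_\infty\le\rho\}$$

is closed and convex. By (E2) it contains $\sigma$ with probability at least $\frac12$.

Apply (E4) with $t=C\sqrt p$, and take a union bound over $X$. With probability at least $0.9$, every $x\in X$ has a point $\sigma'$ in its set $K$ with $\|\sigma-\sigma'\|\le t$. Put $w=(\sigma-\sigma')\odot x$. By the Cauchy–Schwarz inequality,

$$\|w\|_1\le t,\qquad\|HDx-Hw\|_\infty\le\rho.$$

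In particular $\|HDx\|_\infty\le\rho+t/\sqrt n\le\alpha$, since $p\ge\ln n$.

We now count cubes. One cube suffices for $r\ge\alpha$. For $r<2\rho$ we use $N$ cubes, and $p\le4\rho^2p/r^2$.

Let $2\rho\le r<\alpha$. The vector $w$ is the mean of a random vector with values in $\{0,\pm te_1,\dots,\pm te_n\}$. Let $\bar w$ be the average of

$$m=\Big\lceil\frac{16t^2\ln(2n)}{nr^2}\Big\rceil\le\frac{Cp\ln n}{nr^2}$$

independent copies of it. Each coordinate of $H\bar w$ is an average of $m$ variables bounded by $t/\sqrt n$. By Hoeffding's inequality, $\|H\bar w-Hw\|_\infty\le r/2$ with positive probability. So $HDx$ lies in the cube of radius $r$ around one of at most $(2n+1)^m$ possible vectors $H\bar w$.

In all cases the logarithm of the number of cubes is at most $Cp\ln^2n/(nr^2)$. We may therefore take $\gamma=\min\{C\alpha\ln n,\ \alpha\sqrt p\}$. □

**Proof of Theorem 1.1.** Normalize the nonzero vectors of $X$, and condition on a matrix $D$ as in Lemma 4.1. Since $p\le k\le n$, we have

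$$n\alpha^2=O(p),\qquad n\gamma^2=O(p\ln^2n),\qquad L=O(\ln n).$$

The condition of Theorem 3.1(i) then follows from $B\ge C_0p\ln^3n$. The conditions of Theorem 3.1(ii) follow from

$$k\ge C\varepsilon^{-1}p\ln^4n,\qquad B\ge C\Big(\ln n+\frac{p\ln^4n}{\varepsilon^2k}+\frac{p^{3/2}\ln^2n}{\varepsilon k}\Big).$$

Both hold in case (ii) of Theorem 1.1, because $k\ge C_0\varepsilon^{-2}p$. The total failure probability is at most $0.2$. □

## 5 Lower bounds

A few rows of a sparse matrix can take only a limited number of values. A set of $N$ vectors can therefore contain, for each of these values, a vector unusually well aligned with it.

Index the coordinates by the group $\mathbf F_2^{\log_2n}$. Then $H_{j\xi}=n^{-1/2}\chi_j(\xi)$, where $\chi_j(\xi)=(-1)^{j\cdot\xi}$. Asymptotic notation in this section refers to $n\to\infty$.

**Lemma 5.1** *Let $J$ be empty or a proper subgroup. For $1\le i\le\tau$ and $j\notin J$, let $\sigma_{ij}$ be independent, equal to $\pm1$ with probability $q/2$ each and zero otherwise. Suppose that $m:=\tau q(n-|J|)\ge\ln^3n$, and put $g=\sum_{i,j}\sigma_{ij}\chi_j$. With probability $1-o(1)$, at most $2m$ of the $\sigma_{ij}$ are nonzero, and $g(\xi)\ge\frac1{20}\sqrt{m\ln n}$ for at least $n^{0.9}$ values of $\xi$.*

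**Proof.** The first assertion follows from Chebyshev's inequality. For the second, let $\kappa=0.05$ and $t=\sqrt{\kappa\ln n/m}$. For $a\in\{1,2\}$,

$$\mathbf E\,e^{at\sigma_{ij}}=\exp\big(q(a^2t^2/2+O(t^4))\big).$$

Since $mt^4=o(1)$, it follows that $\mathbf E\,e^{atg(\xi)}=(1+o(1))n^{a^2\kappa/2}$.

Let $\xi\ne\xi'$. The function $j\mapsto\chi_j(\xi+\xi')$ sums to zero over the group, and to $0$ or $|J|$ over $J$. So it equals $1$ for at most half of the $j\notin J$. Only those $j$ contribute to $g(\xi)+g(\xi')$, and hence

$$\mathbf E\,e^{tg(\xi)+tg(\xi')}\le(1+o(1))n^\kappa.$$

By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,

$$\frac1n\sum_\xi e^{tg(\xi)}\ge\tfrac12n^{\kappa/2},\qquad\frac1n\sum_\xi e^{2tg(\xi)}\le n^{2\kappa}\ln n.$$

The $\xi$ with $e^{tg(\xi)}\ge n^{\kappa/4}$ then contribute at least $\frac14n^{\kappa/2}$ to the first average. By the Cauchy–Schwarz inequality, there are at least $n^{1-\kappa}/(16\ln n)\ge n^{0.9}$ of them. Each satisfies $g(\xi)\ge\frac14\sqrt{\kappa m\ln n}\ge\frac1{20}\sqrt{m\ln n}$. □

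**Proof of Theorem 1.2.** Set $s=\lfloor p/4\rfloor$ and $m_0=p/(10\ln n)$. For a function $g$, let $w_g$ be the unit vector equal to $s^{-1/2}$ on $s$ coordinates where $g$ is largest and zero elsewhere, with ties broken by a fixed rule. On the event of Lemma 5.1,

$$\langle g,w_g\rangle\ge\tfrac1{20}\sqrt{sm\ln n}.\tag{8}$$

Let $\mathcal W$ be the set of vectors $w_g$ for which $g$ is a sum of at most $2m_0$ terms $\pm\chi_j$. Then $|\mathcal W|\le(2n+1)^{2m_0}\le e^{0.4p}$.

First we remove $D$, by the device used for the converse statement in [13]. Let $\mathcal F$ be a fixed family of at most $2e^{0.4p}$ vectors, each with at most $p/2$ nonzero coordinates. Let $X$ consist of all their coordinatewise sign changes. Then $|X|\le2e^{0.4p}2^{p/2}\le N$, and $D\mathcal F\subseteq X$ for every $D$. So the hypothesis of the theorem gives

$$\mathrm{Prob}\big[k^{-1/2}MH\text{ is good for }\mathcal F\big]\ge\tfrac23.\tag{9}$$

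Consequently, two matrices that are each distributed as $M$ both have this property with probability at least $\frac13$.

*Part (i).* Suppose that $B<cp/\ln n$. Let $I$ consist of the first $\tau=\lceil\ln^3n/B\rceil$ rows. Then $m=\tau B$ lies between $\ln^3n$ and $m_0$, and $\tau=o(p)$.

Apply Lemma 5.1 with $J=\emptyset$ and $\sigma_{ij}=\sqrt q\,M_{ij}$, and put $w=w_g$. With probability $1-o(1)$ we have $w\in\mathcal W$ and, by (8),

$$\sum_{i\in I}(MHw)_i^2\ge\frac1\tau\Big(\sum_{i\in I}(MHw)_i\Big)^2=\frac{\langle g,w\rangle^2}{\tau B}\ge\frac{s\ln n}{400}.$$

Obtain $\tilde M$ from $M$ by resampling the rows in $I$. The new rows are independent of $w$, so $\sum_{i\in I}(\tilde MHw)_i^2\le10\tau$ with probability at least $0.9$.

With positive probability, these events occur and both matrices satisfy the event in (9) for $\mathcal F=\mathcal W$. Then

$$\frac{s\ln n}{400}-10\tau\le\|MHw\|^2-\|\tilde MHw\|^2\le4\varepsilon k\le4cp\ln n.$$

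This is impossible for small $c$.

*Part (ii).* Suppose that $B<cp^{3/2}/(\varepsilon k)$. In particular $B\le\sqrt p$, so $\tau:=\lfloor m_0/B\rfloor\to\infty$. Let $s_0$ be the largest power of 2 not exceeding $\min\{p/4,\ kB/(4\tau)\}$. Then

$$s_0\ge\min\{p/8,\ kB^2\ln n/p\}\ge2B.\tag{10}$$

Let $w_0$ be the normalized indicator of a subgroup of size $s_0$, a classical extremal vector for the Walsh transform. Then $Hw_0=\sqrt{s_0/n}\,\mathbf 1_J$ for a subgroup $J$ of size $n/s_0$. Put $u=MHw_0$.

A row has exactly one nonzero entry in the columns of $J$ with probability at least $B/(2s_0)$. The expected number of such rows is at least $2\tau$, so with probability $1-o(1)$ there are at least $\tau$ of them. Let $I$ consist of the first $\tau$. For $i\in I$ we have $|u_i|=\sqrt{s_0/B}$.

Both $I$ and $u$ depend only on the columns in $J$. Condition on these columns, and apply Lemma 5.1 to

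$$\sigma_{ij}=\operatorname{sign}(u_i)\sqrt q\,M_{ij}\qquad(i\in I,\ j\notin J).$$

Here $m=\tau B(1-1/s_0)$ lies between $m_0/4$ and $m_0$. With probability $1-o(1)$, the vector $w=w_g$ belongs to $\mathcal W$, and (8) and (10) give

$$W:=\sum_{i\in I}u_i\sum_{j\notin J}M_{ij}(Hw)_j=\frac{\sqrt{s_0}}B\langle g,w\rangle\ge c_1\min\Big\{\frac{p^{3/2}}B,\ \sqrt{pk\ln n}\Big\}.$$

The absolute constant $c_1$ does not depend on $c$. Our assumptions on $B$ and $k$ imply that $W\ge c_1\varepsilon k/\sqrt c$.

Obtain $\tilde M$ from $M$ by reversing the signs of the entries with $i\in I$ and $j\notin J$; put $\tilde M=M$ if $I$ is undefined. Then $\tilde M$ is distributed as $M$, and $\tilde MHw_0=u$. Therefore

$$\langle MHw_0,MHw\rangle-\langle\tilde MHw_0,\tilde MHw\rangle=2W.$$

With positive probability, the events above occur and both matrices satisfy the event in (9) for $\mathcal F=\{w_0\pm w':w'\in\mathcal W\}$. By polarization, the left-hand side is then at most

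$$\varepsilon k\big(\|w_0+w\|^2+\|w_0-w\|^2\big)=4\varepsilon k.$$

For small $c$ this contradicts the lower bound on $W$. □
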